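# Adaptive Data Placement for Distributed Empirical Risk Minimization: Round Complexity with Near-Linear Messages in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much distributed empirical risk minimization (ERM) can gain from choosing where the data are placed. In every round, each of $K$ machines may load a new $p$-fraction of the data for free, compute without limit, and send an arbitrary message of near-linear length. For regularized least squares with bounded features, loss weight $C\ge1$, small $p$ and small relative accuracy $\epsilon$, the optimal worst-case number of rounds in sufficiently high dimension is

$$\Theta\left(\left(\frac{\sqrt C}{Kp}+\frac{\sqrt{C/p}}{\log 2K}\right)\log\frac1\epsilon\right)\qquad\text{when }\log 2K\le\sqrt{C/p}.$$

The lower bound lets the loads depend on the entire data set. It requires either sufficiently many outputs, or that data move in sufficiently large pages formed without the labels. Neither threshold depends on the data size. The matching algorithm preprocesses the features offline. We also derive lower bounds for streaming placement, for paged binary classification, and for random-access solvers with near-linear memory in the multi-output or paged setting.

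## 1. Introduction

Distributed solvers for linear models tend to need more communication rounds when the same data are spread over more machines. Lee and Chang (2020) point this out for their block-diagonal approximation method and the dual methods related to it. As a remedy they propose studying better balanced partitions, possibly built while the data stream in. Later work showed that repartitioning between iterations can speed up such methods (Mendler-Dünner and Lucchi, 2020). We study how fast training can be when the placement and the algorithm are designed together and moving data costs nothing.

Given $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^T$, our main problem is least squares with $T$ outputs:

$$\min_{w\in\mathbb R^{n\times T}}\ f(w):=\frac12\|w\|_F^2+\frac C2\sum_{i=1}^l\|w^\top x_i-y_i\|^2. \tag{1}$$

On every data set of a given size, an algorithm must return, with probability at least $2/3$, a point satisfying

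$$f(w)-f^*\le\epsilon f(0). \tag{2}$$

Here $f(0)$ is the duality gap at the zero dual iterate. An $R$-round algorithm has three stages and may use public randomness.

1. **Preparation.** From the feature vectors alone, it publishes a *note* and a partition of the instances into *pages*.
2. **Scheduling.** For each round $r$ and machine $k$ it publishes a set $J_{r,k}$ of at most $pl$ instances, which is a union of pages. These sets may overlap. They may be any function of the whole data set, labels included.
3. **Communication.** In round $r$, machine $k$ publishes a message computed from the instances in $J_{r,k}$ and everything published before that round. The output is a function of what has been published.

The note and each message have at most $T(n+l)\log^a(n+l)$ bits, for any fixed $a\ge2$. Thus a message can hold polylogarithmically many primal and dual iterates. All computations are arbitrary measurable maps. Because the scheduler can simulate the run, the model covers adaptive selection of data, as well as fixed partitions and replication.

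Define

$$\Gamma:=\frac{\sqrt C}{Kp}+\frac{\sqrt{C/p}}{\log 2K}.$$

We fix $K,p,C,\epsilon,T,a$ and let the data size grow. Under Assumption 2.1, and for $\epsilon$ below a constant multiple of $p/C$, we prove the following.

- $O((1+\Gamma)\log(1/\epsilon))$ rounds suffice, with a schedule that ignores the labels (Theorem 4.1).
- There is $T_0=T_0(K,p,C,\epsilon)$ such that every algorithm with at most $Tl/T_0$ pages needs $\Omega(\Gamma\log(1/\epsilon))$ rounds (Theorem 4.8). For $T\ge T_0$, pages may be single instances, so the schedule is unrestricted.

These bounds give the worst-case scaling curve in this regime. With machines of fixed capacity, the speedup is linear up to $K\approx p^{-1/2}\log(1/p)$ and logarithmic afterwards. With $p=4/K$ and large $K$, the optimal number of rounds is $\Theta(\sqrt{CK}\log(1/\epsilon)/\log K)$. The slowdown noted by Lee and Chang therefore survives free data movement.

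The case $K=1$ gives a time–space lower bound. With enough outputs or large enough pages, accelerated stochastic methods read the optimal number of instances, up to a constant, among all random-access algorithms with near-linear memory.

Sections 2 and 3 present the algorithm, and Section 4 proves the two bounds. Section 5 compares them with earlier results. Section 6 treats classification, streaming placement and a single machine. Section 7 states the limitations, and Section 8 concludes.

## 2. Algorithm

The following normalization is in force throughout.

**Assumption 2.1** *We have $K\ge1$, $C\ge1$, $0<p\le1/8$ and $C/p\ge10^4$. All $\|x_i\|\le1$, and the largest absolute value of a label entry is one.*

Let $H:=I+C\sum_ix_ix_i^\top$. The minimizer of (1) solves $Hw=C\sum_ix_iy_i^\top$. If $H\preceq M^{-1}\preceq\chi H$, then Chebyshev iteration started at zero and preconditioned by $M$ attains (2) in $O(\sqrt\chi\log(1/\epsilon))$ iterations. Each iteration multiplies once by $H$ and once by $M$.

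We build $M$ from weighted subsets of the data, using a theorem of Cohen, Nelson and Woodruff (2016). It states that if $\|A\|\le1$, $\|A\|_F^2\le k$, $k\ge1$ and $0<\varepsilon<1/2$, then one can find in polynomial time a diagonal $\Pi$ with $O(k/\varepsilon^2)$ nonzeros such that $\|A^\top\Pi^2A-A^\top A\|\le\varepsilon$.

For $0<\eta\le1$ and $0<\nu\le Cl$, apply this to the rows $\sqrt C\,x_i^\top(H+\nu I)^{-1/2}$, with $k=Cl/\nu$ and $\varepsilon=\eta/3$. Add $(1+\nu)I$ to the resulting approximation of $H-I$ and divide by $1-\eta/3$. We obtain $\tilde H=\omega_0I+\sum_i\omega_ix_ix_i^\top$, with nonnegative weights, such that

$$H+\nu I\preceq\tilde H\preceq(1+\eta)(H+\nu I). \tag{3}$$

It uses at most $c_0Cl/(\eta^2\nu)$ instances, where $c_0$ is an absolute constant.

Fix a depth $J$. For $0\le j\le J$ put

$$\eta_j:=2^{-\min(j,J-j)/8},\qquad \nu_j:=4^{-j}\eta_j^2\cdot\frac{4c_0C}{p}.$$

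Let $H_j$ satisfy (3) with parameters $(\eta_j,\nu_j)$. The number of instances it uses is

$$l_j\le\tfrac14\,pl\cdot4^j\,2^{\min(j,J-j)/2}. \tag{4}$$

The preconditioner is $M_J$, defined by the scaled Newton–Schulz recursion

$$M_0:=\tfrac14H_0^{-1},\qquad M_{j+1}:=\frac4{(1+\eta_{j+1})^2}\,(M_j-M_jH_jM_j). \tag{5}$$

**Lemma 2.2** *We have $H\preceq M_J^{-1}\preceq\chi H$ with $\chi=O(1+4^{-J}C/p)$.*

**Proof** Write $B_j=M_j^{-1}$. We show by induction that $B_j\succeq(1+\eta_j)^2(H+\nu_jI)$. This holds for $j=0$. If it holds for $j$, then every eigenvalue $z$ of $M_j^{1/2}H_jM_j^{1/2}$ lies in $(0,1/(1+\eta_j)]$, so

$$z\le\frac1{4(1-z)}\le\frac14+\frac z{2\eta_j}.$$

By (5) and $H_j\preceq2(H+\nu_jI)$,

$$H_j\preceq\frac{B_{j+1}}{(1+\eta_{j+1})^2}\preceq\frac{B_j}4+\frac{H+\nu_jI}{\eta_j}.$$

The left inequality continues the induction, since $\nu_{j+1}\le\nu_j$.

The sum $\sum_j\eta_j$ is bounded independently of $J$, and hence so is $\prod_j(1+\eta_j)^2$. Unrolling the right inequality gives

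$$B_J\preceq O(1)\Big(4^{-J}(H+\nu_0I)+\sum_{j<J}\frac{4^{j-J}}{\eta_j}H+4^{-J}\nu_0\sum_{j<J}\eta_jI\Big)\preceq O(1)\,(H+4^{-J}\nu_0I).$$

Finally, $I\preceq H$. ∎

## 3. Distributed Implementation

### 3.1 Update Direction

We show that for $L\le J$, at most $e^{4\cdot2^L}$ machines can multiply by $M_L$ in one round.

By (5), $M_L$ is a polynomial in $M_0,H_0,\dots,H_{L-1}$. Each monomial contains $H_j$ at most $d_j:=2^{L-1-j}$ times. For $1\le j<L$, split the instances of $H_j$ evenly into $16^jd_j$ groups, and attach the identity term to the first group. Expand the polynomial over the groups. Each resulting term involves at most $d_j$ groups of level $j$.

Use one machine for each way of choosing $d_j$ groups at every level. It loads those groups and the instances of $H_0$. Since $l_j\le8^jpl/4$, its load is at most

$$\frac{pl}4+\sum_{1\le j<L}\Big(\frac{2^{-j}pl}4+d_j\Big)\le\frac{pl}2+2^L\le pl$$

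for large $l$. Assign each term to one machine that holds its groups. The machines apply their terms to the input, and the results are summed. The number of machines is

$$\prod_{1\le j<L}\binom{16^jd_j}{d_j}\le\prod_{1\le j<L}(16^je)^{d_j}\le e^{4\cdot2^L}.$$

Let $L\ge0$ be the largest integer with $e^{4\cdot2^L}\le K/2$. If there is none, take $L=0$, which needs one machine. In both cases $2^L=\Theta(\log2K)$. Set

$$J:=\max\{L,\lceil\log_4(1/p)\rceil\}.$$

### 3.2 Cost per Iteration

A product with $M_J$ consists of $2^{J-L}$ products with $M_L$, and $2^{J-1-j}$ products with $H_j$ for each $L\le j<J$. Spreading the instances of $H_j$ over the machines, a product with $H_j$ takes $O(1+l_j/(Kpl))$ rounds. If $J>L$, then $4^J\le4/p$, and (4) gives

$$\sum_{j<J}2^{J-j}\,l_j\le\frac{4^Jpl}4\sum_{j<J}2^{-(J-j)/2}=O(l).$$

Multiplying by $H$, or forming the right-hand side, takes $O(1+1/(Kp))$ rounds. One iteration therefore takes

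$$O\big(2^{J-L}+1/(Kp)\big)\ \text{rounds}. \tag{6}$$

If $Kp\ge4$, no data need to move. At most half of the machines serve Section 3.1, and the others store a partition of the data and perform all remaining products.

### 3.3 Message Length

The number of matrix operations is independent of $n$ and $l$. Every matrix involved has norm polynomial in $l$. Moreover $H_0\succeq I$ and $f(0)\ge1/2$. Rounding the transmitted entries and the numbers $\omega_0$ and $\omega_i\|x_i\|^2$ to $O(\log(n+l))$ bits therefore changes the final objective by $o(f(0))$. The note lists the groups and these rounded weights. Both the note and the messages fit the budget for large $l$.

## 4. Analysis

**Theorem 4.1** *Under Assumption 2.1, for $\epsilon\le1/2$ and all sufficiently large $l$, the algorithm attains (2) in $O((1+\Gamma)\log(1/\epsilon))$ rounds, with an absolute implied constant. Its schedule depends only on the features, and its number of pages is bounded independently of $n$ and $l$.*

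**Proof** Aim at accuracy $\epsilon/2$ to allow for rounding. By Lemma 2.2 and (6), the number of rounds is

$$O\Big(\big(1+2^{-J}\sqrt{C/p}\big)\big(2^{J-L}+1/(Kp)\big)\log(1/\epsilon)\Big).$$

Now use $p^{-1/2}\le2^J\le2^L+2p^{-1/2}$ and $C\ge1$. For the pages, take the at most $2^{KR}$ classes of instances that belong to the same sets $J_{r,k}$. ∎

We turn to the lower bound. On Gaussian data, the solution is approximately a sum of products of independent blocks of the data. For most long products, the machines of each successive round miss blocks in the corresponding part of the product. We first show that no protocol can correlate with such a product. The failure probability is small enough to pay for guessing the schedule.

A *block* is a $D\times\theta D$ matrix $G$, with $\theta\le1$ and independent $N(0,1/D)$ entries. Its *centered matrix* is $\Xi:=GG^\top-\theta I$. We write $\langle A,B\rangle=\operatorname{tr}A^\top B$ and use three standard facts. See Ledoux (2001) for the concentration inequalities.

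- **(F1)** $\Pr(\|G\|>3)\le e^{-D/2}$, and each moment of $\|G\|$ is bounded in $D$. On $\{\|G\|\le3\}$ we have $\|\Xi\|\le9$, and $G\mapsto\Xi$ is 6-Lipschitz in the Frobenius norm.
- **(F2)** Let $\Phi$ be a function of independent blocks that is $\Lambda$-Lipschitz on a set $\mathcal G$. If $\Pr(\mathcal G,\ \Phi\le u_0)\ge1/2$, then Gaussian isoperimetry gives $\Pr(\mathcal G,\ \Phi\ge u_0+u)\le e^{-Du^2/(2\Lambda^2)}$.
- **(F3)** For fixed $B$, we have $\mathbb E\,\Xi B\Xi=\frac\theta D\big((\operatorname{tr}B)I+B^\top\big)$ and $\mathbb E(\operatorname{tr}\Xi B)^2\le\frac2D\|B\|_F^2$.

**Lemma 4.2** *For every $t\ge1$ and $\gamma>0$ there are $\delta,\iota>0$ such that the following holds for all large $D$ and all $1\le Q,\beta\le D^\iota$. Let $G_1,\dots,G_t$ be independent blocks, and fix $V\in\mathbb R^{D\times Q}$ with $\|V\|\le1$. Suppose each message $m_i$ ranges over at most $e^{\beta QD}$ values and is a function of $m_1,\dots,m_{i-1}$ and the blocks other than $G_i$. If $U$ is a function of the messages with $\|U\|_F^2\le Q$, then*

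$$\Pr\Big(\max_i\|G_i\|\le3,\ \langle U,\Xi_t\cdots\Xi_1V\rangle\ge\gamma Q\Big)\le e^{-\delta QD}.$$

**Proof** We use induction on $t$. For $t=1$, the matrix $U$ is constant. The inner product has mean zero and variance at most $2Q/D$, and it is $6\sqrt Q$-Lipschitz on $\{\|G_1\|\le3\}$. Fact (F2) with $u_0=u=\gamma Q/2$ gives the bound $e^{-\gamma^2QD/288}$.

For $t>1$, let $\delta',\iota'$ be the constants for $(t-1,\gamma/20)$. Put

$$q=\lceil2\beta/\delta'\rceil,\qquad \eta=\frac{\gamma}{2\cdot9^{t-1}},\qquad \iota=\tfrac13\min(\iota',\tfrac13).$$

Then $qQ\le D^{3\iota}$ for large $D$.

Let $\alpha$ be the probability to be bounded. Run the protocol $q$ times, with independent copies $G_1^{(1)},\dots,G_1^{(q)}$ and common $G_2,\dots,G_t$. By Jensen's inequality, the event occurs in all runs with probability at least $\alpha^q$. All runs have the same first message.

Let $V'=[\Xi_1^{(1)}V,\dots,\Xi_1^{(q)}V]$, and let $\mathcal G$ be the event that all copies have norm at most 3. On $\mathcal G$, the diagonal blocks of $V'^\top V'$ have norm at most 81. By (F3), each entry outside these blocks has second moment $O(1/D)$. Since $(qQ)^2=o(D)$, both $\mathcal G$ and $\|V'\|\le10$ hold with probability $1-o(1)$.

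Apply (F2) to the Frobenius distance from $V'$ to $\{A:\|A\|\le10\}$. Outside a part of $\mathcal G$ of probability $e^{-\eta^2qQD/72}$, we can write

$$V'=10\bar V+\Delta,\qquad \|\bar V\|\le1,\qquad \|\Delta\|_F\le\eta\sqrt{qQ}.$$

Fix copies that admit this decomposition. Also fix a value for $m_1$, and let every run use that value. Concatenating the runs gives a protocol on $G_2,\dots,G_t$ with parameters $qQ$ and $\beta$. Call its output $U'$. If the fixed value is the true $m_1$ and the event occurs in all runs, then

$$\langle U',\Xi_t\cdots\Xi_2\bar V\rangle\ge\tfrac1{10}(\gamma-9^{t-1}\eta)\,qQ=\tfrac\gamma{20}\,qQ.$$

Summing the induction hypothesis over the values of $m_1$ yields

$$\alpha^q\le e^{-\eta^2qQD/72}+e^{\beta QD}e^{-\delta'qQD}\le2e^{-\min(\eta^2/72,\ \delta'/2)\,qQD}.$$

Take $q$-th roots, and let $\delta$ be half of this minimum. ∎

From now on $G$ is a $D\times D$ block and $W:=GG^\top$. The spectral distribution of $W$ converges, in probability and in expected moments, to the Marchenko–Pastur law $\mu$ on $[0,4]$. The orthonormal polynomials of $\mu$ are

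$$P_0=1,\qquad P_1=x-1,\qquad P_{t+1}=(x-2)P_t-P_{t-1}. \tag{7}$$

Partition the columns of $G$ into blocks with fractions $\theta_1,\dots,\theta_b$, so that $W=I+\sum_j\Xi_j$. For a word $\pi=(j_1,\dots,j_t)$, put $\Xi_\pi=\Xi_{j_t}\cdots\Xi_{j_1}$ and $\theta_\pi=\prod_i\theta_{j_i}$. Write $\tau(A)=\mathbb E\operatorname{tr}A/D$.

**Lemma 4.3** *Fix $b$ and $t$. Let $\mathcal U$ be a set of words of length $t$ without repeated letters, and put $N=P_t(W)-\sum_{\pi\in\mathcal U}\Xi_\pi$. Then, uniformly over the partition and $\mathcal U$,*

$$\tau(N^\top N)=1-\sum_{\pi\in\mathcal U}\theta_\pi+o(1).$$

**Proof** Let $\pi$ have length $t$ and distinct letters, and let $\pi'$ have length at most $t$. We claim that

$$\tau(\Xi_\pi^\top\Xi_{\pi'})=\theta_\pi\mathbf 1[\pi=\pi']+O(1/D). \tag{8}$$

If $\pi'$ omits a letter of $\pi$, the left side is zero by independence and centering. Otherwise $\pi'$ is a rearrangement of $\pi$. Write $\Xi_\pi=\Xi_jA$ and $\Xi_{\pi'}=B\Xi_jB'$. Integrating out $\Xi_j$ with (F3) gives

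$$\tau(A^\top\Xi_jB\Xi_jB')=\theta_j\,\tau\Big(\frac{\operatorname{tr}B}D\,A^\top B'\Big)+O(1/D).$$

If $B$ is a nonempty product, then (F1) and (F3) give $\mathbb E(\operatorname{tr}B)^2=O(1)$, so the right side is $O(1/D)$. If $B$ is empty, then (8) follows by induction on $t$.

Since $P_t(W)$ is a monic polynomial of degree $t$ in $\sum_j\Xi_j$, equation (8) implies $\tau(\Xi_\pi^\top P_t(W))=\theta_\pi+o(1)$. Expand $\tau(N^\top N)$ and use $\tau(P_t(W)^2)\to1$. ∎

**Lemma 4.4** *Fix $K,R,t,\gamma$ with*

$$(7K)^R(3/4)^t\le\gamma^2/1000. \tag{9}$$

*There is $\delta_1>0$ with the following property. Fix sets $S_{r,k}$ of at most $0.6D$ columns, and fix $V\in\mathbb R^{D\times Q}$ with $\|V\|\le1$ and $Q=D^{o(1)}$. In each round $r\le R$, let machine $k$ send $D^{1+o(1)}$ bits computed from the earlier rounds and the columns in $S_{r,k}$. If $U$ is a function of the messages with $\|U\|_F^2\le Q$, then for large $D$,*

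$$\Pr\big(\|G\|\le3,\ \langle U,P_t(W)V\rangle\ge\gamma Q/2\big)\le e^{-\delta_1QD}.$$

**Proof** Partition the columns so that each block is contained in or disjoint from each $S_{r,k}$, and so that $t^2\max_j\theta_j\le\gamma^2/1000$. The number $b$ of blocks can be bounded independently of $D$.

Cut a word into consecutive windows, starting from its first letter. Window $r$ ends as soon as it contains, for every $k$, a block disjoint from $S_{r,k}$. Let $\mathcal U$ consist of the words of length $t$ that have distinct letters and complete all $R$ windows.

Draw letters independently with probabilities $\theta_j$. The window lengths $N_r$ are independent, and $\Pr(N_r\ge u)\le K(0.6)^{u-1}$. Hence $\mathbb E(4/3)^{N_r}\le7K$, and

$$\Pr\Big(\sum_rN_r>t\Big)\le(7K)^R(3/4)^t.$$

A repetition among the first $t$ letters has probability at most $t^2\max_j\theta_j$. Therefore $1-\sum_{\pi\in\mathcal U}\theta_\pi\le\gamma^2/500$.

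Let $N$ be as in Lemma 4.3. By rotation invariance, $\mathbb EN^\top N$ is a multiple of $I$, so

$$\mathbb E\|NV\|_F^2\le(\gamma^2/500+o(1))Q.$$

By Markov's inequality and (F1), with probability at least $1/2$ we have both $\|G\|\le3$ and $\|NV\|_F\le\gamma\sqrt Q/8$. On $\{\|G\|\le3\}$, the function $\|NV\|_F$ is Lipschitz with a constant $\Lambda$ depending only on $b$ and $t$. Thus (F2) gives

$$\Pr\big(\|G\|\le3,\ \|NV\|_F\ge\gamma\sqrt Q/4\big)\le e^{-\gamma^2QD/(128\Lambda^2)}.$$

On the rest of the event in the statement, some $\pi\in\mathcal U$ satisfies $\langle U,\Xi_\pi V\rangle\ge\gamma Q/(4b^t)$.

Fix $\pi\in\mathcal U$ and condition on the blocks outside $\pi$. Assign the message of machine $k$ in round $r$ to a position in window $r$ whose block is disjoint from $S_{r,k}$. Let $m_i$ collect the messages assigned to position $i$. They are computed without the $i$-th block, and the earlier messages they use sit at earlier positions. So Lemma 4.2 applies with $\gamma/(4b^t)$ in place of $\gamma$ and $\beta=D^{o(1)}$. A union bound over at most $b^t$ words completes the proof. ∎

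We now let the sets depend on the data.

**Definition 4.5** *Let $V\in\mathbb R^{D\times T}$ have independent uniform entries $\pm D^{-1/2}$, independent of $G$. A $\delta$-protocol first publishes $V$, a string $z_0(G)$ of $D^{1+o(1)}$ bits, and a string $z_1(G,V)$ ranging over at most $e^{\delta TD}$ values. The pair $(z_0,z_1)$ determines sets $S_{r,k}$ of at most $0.6D$ columns. The machines then communicate for $R$ rounds as in Lemma 4.4, with access to the published information. The output $U$ is a function of that information and the messages.*

**Theorem 4.6** *There are absolute constants $c_1,c_2>0$ with the following property. For all $K\ge1$, $R\ge0$ and $\kappa\ge100$ there is $\delta>0$ such that, for every fixed $T$, every $\delta$-protocol satisfies*

$$\|U-(I+\kappa W)^{-1}V\|_F^2>\frac{c_1T}{\sqrt\kappa}\exp\Big(-\frac{c_2R\log2K}{\sqrt\kappa}\Big)$$

*with probability $1-o(1)$ as $D\to\infty$.*

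**Proof** Put $Z=(I+\kappa W)^{-1}V$. Since $\|Z\|_F^2\le T$, projecting $U$ onto a ball lets us assume $\|U\|_F^2\le T$.

*Step 1: coefficients of the solution.* Let $\rho\in(0,1)$ solve $\kappa(1-\rho)^2=\rho$, and put $h=1-\rho=\sqrt{\rho/\kappa}$. Then $\rho\ge0.9$. By (7), the coefficients $u_t=\int P_t(x)(1+\kappa x)^{-1}d\mu$ satisfy

$$u_0+\kappa(u_0+u_1)=1,\qquad u_t+\kappa(u_{t-1}+2u_t+u_{t+1})=0\quad(t\ge1).$$

The square-summable solution is $u_t=h(-\rho)^t$. The columns of $V$ are unit vectors, and the law of $W$ is rotation invariant. Hence, in probability,

$$\langle Z,P_t(W)V\rangle/T\to h(-\rho)^t,\qquad \langle P_t(W)V,P_{t'}(W)V\rangle/T\to\mathbf 1[t=t']. \tag{10}$$

Since $\rho^2\ge0.81>3/4$, there is $t_0=O(R\log2K+\log\kappa)$ such that (9) holds with $\gamma=h\rho^t/4$ for every $t\ge t_0$.

*Step 2: the output misses these coefficients.* Fix $t\ge t_0$ and this $\gamma$. Call a run *successful* if $\|G\|\le3$ and $\langle U,P_t(W)V\rangle\ge2\gamma T$, and let $\alpha$ be the probability of success. Replacing $z_1$ by a suitable constant leaves a success probability of at least $\alpha e^{-\delta TD}$.

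Run this modified protocol with one $G$ and $q$ independent copies of $V$, and put $Q=qT$. Choose $q=D^{o(1)}$ so that $z_0$ has at most $e^{\delta QD}$ values. By Jensen's inequality, all runs succeed with probability at least $\alpha^qe^{-\delta QD}$. The runs share $z_0$, so they use the same sets $S_{r,k}$.

Let $V'\in\mathbb R^{D\times Q}$ collect the copies. Since $\mathbb E\|V'^\top V'-I\|_F^2\le Q^2/D$, the Frobenius distance from $V'$ to $\{A:\|A\|\le2\}$ has median zero. This distance is a convex, $D^{-1/2}$-Lipschitz function of the signs. Put $\eta=\gamma/\max_{[0,9]}|P_t|$. By Talagrand's convex concentration inequality (Ledoux, 2001), except with probability $4e^{-\eta^2QD/16}$ we can write

$$V'=2\bar V+\Delta,\qquad\|\bar V\|\le1,\qquad\|\Delta\|_F\le\eta\sqrt Q.$$

If in addition all runs succeed, their joint output $U'$ satisfies $\langle U',P_t(W)\bar V\rangle\ge\gamma Q/2$.

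Once $V'$ and a value of $z_0$ are fixed, Lemma 4.4 applies. Summing over the values of $z_0$ gives

$$\alpha^qe^{-\delta QD}\le4e^{-\eta^2QD/16}+e^{\delta QD}e^{-\delta_1QD}.$$

For $\delta\le\frac13\min(\eta^2/16,\delta_1)$, we get $\alpha\le5e^{-\delta TD}\to0$. The same argument applies to $-U$. Thus $|\langle U,P_t(W)V\rangle|\le h\rho^tT/2$ with probability $1-o(1)$.

*Step 3: summing the errors.* We have $\sum_{t\ge t_0}(h\rho^t/2)^2\ge h\rho^{2t_0}/8$. Choose a finite range of $t$ whose sum exceeds $h\rho^{2t_0}/9$, and take $\delta$ small enough for every $t$ in this range. By (10) and Bessel's inequality,

$$\|U-Z\|_F^2>h\rho^{2t_0}T/10$$

with probability $1-o(1)$. The claim follows from $h\ge0.9/\sqrt\kappa$, $\log(1/\rho)\le2/\sqrt\kappa$ and $\log\kappa\le\sqrt\kappa$. ∎

To apply this theorem, we need one condition on the algorithm.

**Assumption 4.7** *The algorithm uses at most $Tl/T_0$ pages, where $T_0$ is a sufficiently large constant depending only on $K,p,C,\epsilon$.*

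For large $l$, the assumption holds, or can be arranged, in each of three cases: $T\ge T_0$; the average page has at least $T_0$ instances; or the schedule ignores the labels.

**Theorem 4.8** *There is an absolute constant $c>0$ such that the following holds under Assumption 2.1, for $\epsilon\le cp/C$ and fixed $T,a$. For all sufficiently large $n$ and a suitable $l=O(n/p)$, every algorithm that satisfies Assumption 4.7 and attains (2) needs $\Omega(\Gamma\log(1/\epsilon))$ rounds. The implied constant is absolute.*

**Proof** We first prove

$$R=\Omega\Big(\frac{\sqrt{C/p}}{\log2K}\log\frac1\epsilon\Big). \tag{11}$$

It suffices to consider $R$ bounded in terms of $K,p,C,\epsilon$.

Let $n=D$ and $s=\lfloor1/(6p)\rfloor\ge1/(12p)$. For each column $g_j$ of $G$, take $2s$ copies of $g_j/2$ with label zero. Add $D$ *probes* $\sigma e_j$ with $\sigma=C^{-1/2}$, labeled by the rows of $\sqrt DV$. Then $l=(2s+1)D$ and $pl\le0.6D$. The features have norm at most one with probability $1-o(1)$. By averaging, we may fix the algorithm's randomness so that it succeeds on this distribution with probability at least $2/3-o(1)$.

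Let $z_0$ consist of the note and the partition into pages. It depends only on $G$ and has $D^{1+o(1)}$ bits. Let $z_1$ list the pages in each $J_{r,k}$. It has at most $KRTl/T_0$ bits. Let $S_{r,k}$ be the set of columns represented in $J_{r,k}$, or the empty set if the strings describe an illegal load. For $T_0\ge KR(2s+1)/\delta$, the algorithm is a $\delta$-protocol.

Put $\kappa=Cs/4\ge100$ and $Z=(I+\kappa W)^{-1}V$. Then

$$H=2(I+\kappa W),\qquad w^*=\tfrac12\sqrt{CD}\,Z,\qquad f(0)=CDT/2.$$

Thus (2) implies $\|2w/\sqrt{CD}-Z\|_F^2\le2\epsilon T$. Theorem 4.6 forces

$$R\ge\frac{\sqrt\kappa}{c_2\log2K}\log\frac{c_1}{2\epsilon\sqrt\kappa}.$$

For small $c$, the argument of the logarithm is at least $\epsilon^{-1/2}$. This proves (11).

It remains to obtain the first term of $\Gamma$. Put $p'=10^{-4}$. If $Kp>p'$, that term is at most $100\sqrt{C/p}/\sqrt K$, which is bounded by a constant times the second term.

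If $Kp\le p'$, let $g=\lfloor p'/(Kp)\rfloor$. A single machine of capacity $p'l$ can simulate $g$ consecutive rounds by loading the union of their sets. Its messages fit the budget with $a+1$ in place of $a$. Applying (11) with $(K,p)$ replaced by $(1,p')$ gives $\lceil R/g\rceil=\Omega(\sqrt C\log(1/\epsilon))$. For small $c$ this lower bound is at least two, so

$$R\ge\tfrac12g\lceil R/g\rceil=\Omega\Big(\frac{\sqrt C}{Kp}\log\frac1\epsilon\Big).$$

Use the instance for whichever term of $\Gamma$ is larger. ∎

## 5. Related Works

The closest earlier result is due to Lee, Lin, Ma and Yang (2017). When the machines can jointly hold the data with room to spare, their accelerated method takes $\tilde O(\sqrt{C/p}\log(1/\epsilon))$ rounds for general smooth losses. They match this up to logarithms for a class of first-order methods with randomly allocated data. Arjevani and Shamir (2015) prove multi-round bounds for adversarially assigned functions, also under a structural assumption on the updates. Theorem 4.8 allows arbitrary updates and lets the algorithm choose the placement, but it limits message length. For least squares with offline preparation, Theorem 4.1 goes below the $\sqrt{C/p}$ rate by a factor of $\log K$.

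Other works choose the partition for a particular method. Vecharynski, Saad and Sosonkina (2014) give heuristics for block-diagonal preconditioners, and Mendler-Dünner and Lucchi (2020) analyze random repartitioning. These works show gains on particular matrices, which is compatible with our worst-case bound.

Finite-sum lower bounds such as that of Woodworth and Srebro (2016) hide the functions behind an oracle. They do not apply when an access reveals the instance, because then $l$ accesses and unlimited memory suffice. Memory lower bounds in optimization concern streams (Sharan, Sidford and Valiant, 2019; Dagan, Kur and Shamir, 2019) or first-order oracles (Menart, Nikolov and Shamir, 2026). Corollary 6.3 concerns adaptive random access to explicit data.

Several ingredients come from elsewhere.

- Lemma 4.2 adapts to matrix products the simultaneous-runs argument that Viola and Wigderson (2009) use for number-on-the-forehead pointer jumping. The removal of $z_0$ is the familiar passage from direct products to advice (Nisan, Rudich and Saks, 1999).
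- Wishart matrices are hard instances for matrix–vector queries (Braverman et al., 2020). Lemma 4.3 is a matrix form of the product expansion of free Poisson–Charlier polynomials (Anshelevich, 2000).
- Recursion (5) combines scaled Newton iteration (Pan and Schreiber, 1991) with a chain of sparsifiers, in the spirit of Peng and Spielman (2014).
- Haddadpour et al. (2018) use redundant storage to evaluate matrix powers in one round.

## 6. Applications

The notation $s,g_j,W,Z,h$ is that of Section 4. When $T=1$, we write $v$ for $V$. In the first two applications we prove the bound with the second term of $\Gamma$. The first term then follows by merging rounds as in Theorem 4.8.

### 6.1 Binary Classification

Consider $f(w)=\frac12\|w\|^2+C\sum_i\phi(y_ix_i^\top w)$ with $y_i=\pm1$.

**Theorem 6.1** *Suppose Assumptions 2.1 and 4.7 hold with $T=1$, and $\epsilon$ is sufficiently small in terms of $C$ and $p$. On suitable sufficiently large data sets, attaining (2) requires*

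- *$\Omega(\Gamma\log(1/\epsilon))$ rounds for the logistic and squared-hinge losses;*
- *$\Omega\big(\Gamma/\sqrt{\epsilon\log(1/\epsilon)}\big)$ rounds for the hinge loss.*

**Proof** In this proof, $O(\cdot)$ may depend on $C$ and $p$, and all estimates hold with probability $1-o(1)$. We use the instance of Theorem 4.8 with the changes described below. The probes $\sigma e_j$ have labels $y_j=\sqrt Dv_j$.

In both cases we compare the minimizer with a point $w^\circ=\lambda Z$, and we put $z=G^\top w^\circ/2$. Replacing $G$ by $GO$, with $O$ orthogonal, preserves $w^\circ$. Hence the direction of $z$ is uniform on the sphere.

*Smooth losses.* Both losses have Lipschitz derivatives and satisfy $\phi'(u)=-b_1+b_2u+O(u^2)$ on $\mathbb R$. Here $(b_1,b_2)=(1/2,1/4)$ for the logistic loss and $(2,2)$ for the squared hinge. Label half of the copies of $g_j/2$ with each sign. Put

$$\kappa=Csb_2/2\ge100,\qquad\sigma=\epsilon^{1/4},\qquad\lambda=Cb_1\sigma\sqrt D.$$

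The terms $(I+\kappa W)w^\circ$ and $-\lambda v$ cancel in the gradient. Since $\|z\|_4^2\le2\|z\|^2/\sqrt D$,

$$\|\nabla f(w^\circ)\|=O(\|z\|_4^2+\sigma^2\lambda)=O(\sigma\lambda).$$

By strong convexity, (2) implies

$$\|w-w^\circ\|\le\|\nabla f(w^\circ)\|+\sqrt{2\epsilon f(0)}=O(\epsilon^{1/4}\lambda).$$

Apply Theorem 4.6 to $w/\lambda$.

*Hinge loss.* Let $n=3D$, $\bar C=Cs$, $c_3=c_1e^{-c_2}$, and

$$\zeta^2=\frac{384\,\epsilon\log(1/\epsilon)}{c_3\bar C},\qquad\kappa=\frac1{4\zeta^2}.$$

Replace the copies of $g_j/2$ by $s$ copies of each of the two vectors

$$(g_j/2,\ \zeta e_j,\ \bar C^{-1/2}e_j),\qquad(-g_j/2,\ -\zeta e_j,\ \bar C^{-1/2}e_j),$$

all labeled $+1$. Minimizing out the last $2D$ coordinates leaves the 1-strongly convex function

$$F(w)=\tfrac12\|w\|^2+\sum_j\psi(g_j^\top w/2)+C\sum_j\max(0,1-\sigma y_jw_j).$$

By duality,

$$\psi(u)=\max_{\alpha_\pm\in[0,\bar C]}\Big[(\alpha_++\alpha_-)-\frac{(\alpha_++\alpha_-)^2}{2\bar C}+(\alpha_--\alpha_+)u-\frac{\zeta^2}2(\alpha_--\alpha_+)^2\Big].$$

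The maximum has $\alpha_++\alpha_-=\bar C$, and $\psi'(u)$ equals $u/\zeta^2$ clipped to $[-\bar C,\bar C]$.

Put $\lambda=C\sigma\sqrt D$ and $\mathcal E=h\lambda^2$, and choose $\sigma$ so that $c_3\mathcal E=8\epsilon f(0)$. Since $f(0)=Cl\le3\bar CD$, we have $\sigma^2=O(\sqrt\epsilon)$. For small $\epsilon$, all features therefore have norm at most one. By (10),

$$\|w^\circ\|^2+\|z\|^2/\zeta^2=\lambda^2v^\top Z\le2\mathcal E.$$

One subgradient of $F$ at $w^\circ$ is

$$\tfrac12G\big(\psi'(z)-z/\zeta^2\big)+C\sigma\sum_{j:\ \sigma y_jw_j^\circ>1}y_je_j.$$

The second term has squared norm at most $C^2\sigma^4\|w^\circ\|^2=O(\epsilon\mathcal E)$.

For the first term, our choice of $\zeta$ gives $(\bar C\zeta^2)^2\ge8\log(1/\epsilon)\|z\|^2/D$. A standard normal $\xi$ satisfies $\mathbb E[\xi^2;|\xi|>u]<3e^{-u^2/4}$. By the law of large numbers, the clipped coordinates therefore carry at most a fraction $3\epsilon^2$ of $\|z\|^2$. So the first term has squared norm $O(\epsilon^2\mathcal E/\zeta^2)=O(\epsilon\mathcal E)$.

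For small $\epsilon$, the first $D$ coordinates $w$ of any point satisfying (2) thus obey

$$\|w-w^\circ\|\le O(\sqrt{\epsilon\mathcal E})+\tfrac12\sqrt{c_3\mathcal E}\le\sqrt{c_3\mathcal E}.$$

Hence $\|w/\lambda-Z\|^2\le c_3/\sqrt\kappa$, and Theorem 4.6 forces $R\log2K>\sqrt\kappa$. ∎

Lee and Chang prove linear convergence for the hinge loss with a constant that depends on the data. Theorem 6.1 shows that no algorithm in our model with a feature-based placement can bound that constant in terms of $K,p,C$ alone.

### 6.2 Streaming Placement

A *streaming router* decides which sets $J_{r,k}$ contain instance $i$ using only the first $i$ instances, labels included. Its memory and computation are unlimited.

**Corollary 6.2** *Suppose Assumption 2.1 holds, $T=1$ and $\epsilon\le cp/C$. For all large $n$ and suitable $l$, every algorithm for (1) that uses a streaming router and no note needs $\Omega(\Gamma\log(1/\epsilon))$ rounds, even when each instance is its own page.*

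**Proof** Stream the $2sD$ Gaussian instances with label zero, followed by $(C^{-1/2}v,1)$. Let $z_0$ be the schedule of the Gaussian instances, which does not depend on $v$. Let $z_1$ be the $KR$ bits that place the last instance.

With $\kappa=Cs/2$, we have $H=I+\kappa W+vv^\top$ and $f(0)=C/2$. The solution is $w^*=\sqrt C\,Z/(1+v^\top Z)$, and $v^\top Z\to h$ in probability. Outside an event of probability $o(1)$, (2) therefore gives $\|(1+h)w/\sqrt C-Z\|^2\le2\epsilon$. Conclude as in Theorem 4.8. ∎

For balanced partitions and large $K$, this is $\Omega(\sqrt{CK}\log(1/\epsilon)/\log K)$. In the worst case, the streaming scheme suggested by Lee and Chang cannot keep the number of rounds from growing with $K$.

### 6.3 A Single Machine with Random Access

Store the data in pages of $b$ consecutive instances. A *random-access solver* has a state of $T(n+l)\log^a(n+l)$ bits. At each step it chooses a page from its state and random coins, then updates the state by any function of the state, the coins and the page. Its output is determined by the final state.

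**Corollary 6.3** *Let $C\ge1$ and $\epsilon\le10^{-4}c/C$. There is $T_1(C,\epsilon)$ such that the following holds for fixed $b,T$ with $bT\ge T_1$, all large $n$ and suitable $l=\Theta(n)$. Every random-access solver that attains (2) for (1), on data normalized as in Assumption 2.1, reads $\Omega(l\sqrt C\log(1/\epsilon))$ instances in the worst case.*

**Proof** Take $K=1$, $p=10^{-4}$ and $T_1=2T_0$. Cut the run into phases of $\lfloor pl/b\rfloor$ page reads. Let the scheduler supply the pages read in each phase, and let the message be the state at the end of the phase. By the proof of Theorem 4.8, there are $\Omega(\sqrt C\log(1/\epsilon))$ phases, and at least two. All phases but the last are full. ∎

The finite-sum condition number of (1) is at most $Cl$. The bound therefore matches the $O((l+\sqrt{l\cdot Cl})\log(1/\epsilon))$ instance accesses of Allen-Zhu (2017). For $T\ge T_1$ we may take $b=1$, and then no greedy or adaptive sampling rule with near-linear memory improves that order.

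## 7. Discussion

The results are asymptotic. The values of $T_0$ and of the dimension that the proof requires are at least exponential in the number of rounds excluded by Theorem 4.6. The upper bound has large constants, and its polynomial-time preparation may cost more than solving one problem. It establishes the optimal number of rounds and is not meant as a practical solver. We do not prove matching upper bounds for classification or for streaming routers.

Assumption 4.7 keeps the part of the schedule that depends on the labels shorter than a description of the solution. Without it, a scheduler that sees everything has room to write the answer into its choices. An ordinary adaptive algorithm has no such foresight. We leave open whether Theorem 4.8 holds for such algorithms when $T=1$ and single instances are selected.

Our model stores instances verbatim, so it does not cover coded storage. The bounds also concern the worst case, and a good partition can still help on clustered data.

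## 8. Conclusions

We determined, up to absolute constants, the worst-case round complexity of high-dimensional regularized least squares with near-linear messages and free adaptive data movement. The result holds in the stated parameter range when there are many outputs or the data move in large pages. A schedule that ignores the labels is optimal, and when $Kp\ge4$ a fixed placement is optimal. The same argument gives lower bounds for streaming placement, paged classification and memory-limited random access.
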